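# Ranking Almost All Labels Exactly: Linear Label Ranking with Bounded Noise under Log-Concave Marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear sorting function ranks $k$ labels by sorting the coordinates of $W^\star x$, for an unknown $W^\star\in\mathbb R^{k\times d}$. We study the problem of learning it when $x$ is isotropic log-concave and each pair of labels is reported in the wrong order with probability at most $\eta<1/2$. Fotakis, Kalavasis, Kontonis and Tzamos showed that $\widetilde O(d\log(k)/\epsilon)$ examples suffice to order all but an $\epsilon$ fraction of the *pairs* correctly. We show that almost as few suffice to order all but an $\epsilon$ fraction of the *labels* without any mistake.

For every fixed $\alpha>0$ and $\eta<1/2$, we give a proper polynomial-time learner that uses $\widetilde O(dk^\alpha/\epsilon)$ examples. On a new instance it withholds each label with probability at most $\epsilon$, and with high probability it ranks all the other labels exactly. In particular, it achieves normalized Ulam distance $\epsilon$. The pairwise method yields these guarantees with $\widetilde O(dk/\epsilon)$ examples, and $\Omega(d/\epsilon)$ examples are necessary even without noise.

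## 1 Introduction

In Label Ranking, a learner maps a feature vector, such as a user profile, to an ordering of $k$ labels, such as the items of a catalogue. The basic model is the class of Linear Sorting Functions (LSFs) $\sigma_W(x)=\mathrm{argsort}(Wx)$. Fotakis, Kalavasis, Kontonis and Tzamos [FKKT22] gave efficient algorithms for this class in the following noise model.

**Definition 1** (Noisy Linear Label Ranking Distribution). *Let $d,k\ge2$, let $W^\star\in\mathbb R^{k\times d}$ have distinct rows, and set $\sigma^\star=\sigma_{W^\star}$. A distribution $\mathcal D$ over $(x,\pi)\in\mathbb R^d\times\mathbb S_k$ is an $\eta$-noisy linear label ranking distribution if $x$ is isotropic log-concave and, for every $x$ and every pair of labels, $\pi$ and $\sigma^\star(x)$ disagree on that pair with conditional probability at most $\eta$.*

The noise may depend on $x$ and may be arbitrarily correlated across pairs. We assume that the bound $\eta$ is known.

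In normalized Kendall's Tau (KT) distance, [FKKT22] learn an LSF with about as many samples as a single halfspace. For large $k$, however, small KT distance is a weak guarantee. Exchanging positions $1$ and $2$, positions $3$ and $4$, and so on, costs only $O(1/k)$ in KT distance, yet half of the labels must be deleted before the ranking becomes correct. The normalized **Ulam distance** $\Delta_{\mathrm U}$ measures this: it is the smallest fraction of labels whose deletion makes two rankings identical. Always $\Delta_{\mathrm{KT}}\le2\Delta_{\mathrm U}$.

Each label takes part in $k-1$ comparisons. To get all of them right by learning them separately, one learns each to accuracy $\epsilon/k$, using $\widetilde O(dk/\epsilon)$ samples. This leads to our main question.

*Can an efficient, noise-tolerant learner order almost all labels exactly, using far fewer examples than there are labels?*

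### 1.1 Our Results

The answer is yes. Moreover, the learner can identify the labels that it may have misplaced.

**Theorem 1** (Proper Learning with Abstention). *Fix $\eta\in[0,1/2)$, $\epsilon,\delta\in(0,1/2)$ and $\alpha\in(0,1)$, and set $L=\ln\!\big(\frac{dk}{\epsilon\delta}\big)/(1-2\eta)$. Let $\mathcal D$ satisfy Definition 1.* `ReliableLSF` *(Algorithm 1) draws*
$$N=\frac{d\,k^{\alpha}}{\epsilon}\cdot L^{O(\alpha^{-1}\log(2/\alpha))}$$
*samples and runs in $\mathrm{poly}(N,k)$ time. With probability at least $1-\delta$, it outputs a matrix $W$ and an efficiently computable map $x\mapsto A(x)\subseteq[k]$ such that:*

1. *For every label $i$, $\ \Pr_x[i\in A(x)]\le\epsilon$.*
2. *With probability at least $1-\delta$ over $x$, the rankings $\sigma_W(x)$ and $\sigma^\star(x)$ order the labels outside $A(x)$ identically.*

For fixed $\alpha$ and $\eta$, the bound is $\widetilde O(dk^\alpha/\epsilon)$. If $\eta$ is fixed and $d,1/\epsilon,1/\delta\le\mathrm{poly}(k)$, then $\alpha=\ln\ln k/\sqrt{\ln k}$ gives
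$$N=\frac d\epsilon\cdot e^{O(\sqrt{\log k}\,\log\log k)}=\frac{d\,k^{o(1)}}{\epsilon}.$$
Running the algorithm with parameters $\epsilon/2$ and $\min(\delta,\epsilon/2)$ gives the following.

**Corollary 1** (Ulam Distance and Exact Rankings of Subsets). *With the assumptions and bounds of Theorem 1, one can find, with probability at least $1-\delta$, a matrix $W$ such that $\mathbf E_x[\Delta_{\mathrm U}(\sigma_W(x),\sigma^\star(x))]\le\epsilon$ and, simultaneously for all $S\subseteq[k]$,*
$$\Pr_x[\sigma_W(x)\text{ and }\sigma^\star(x)\text{ differ on }S]\le\epsilon|S|.$$

With $S=[k]$, this gives top-$r$ disagreement $\epsilon$ for every $r$ from $\widetilde O(dk^{1+\alpha}/\epsilon)$ samples. The bound of [FKKT22], proved for Gaussian marginals, is $\widetilde O(dkr/\epsilon)$. It remains better for $r\ll k^\alpha$.

**Remark 1** (Optimality). *Take $W^\star_i=i\,w$. Then $\sigma^\star(x)$ is one of two opposite rankings, determined by $\mathrm{sgn}(w\cdot x)$. Rounding a hypothesis with Ulam error $\epsilon$ to the nearer of the two predicts this sign with error at most $4\epsilon$. For small $\epsilon$ and $\delta$, this requires $\Omega(d/\epsilon)$ samples, even for noiseless Gaussian data [Lon95, BL13]. We leave open whether $k^{o(1)}$ can be improved to $\mathrm{polylog}(k)$.*

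### 1.2 Our Techniques

We view the rows of $W^\star$ as $k$ points and learn the directions between them, halving the angular error in stages. Most directions must be learned far more accurately than their own comparisons allow, so they have to share information. Two things make this difficult. Some directions cannot be improved at all, for instance when the points are nearly collinear. Also, a single example can corrupt many nearly parallel pairs at once.

**Covers and cores.** A linear program gives a dichotomy. Either the remaining pairs can be charged to labels so that each label receives only a small set of directions, in which case abstaining is cheap, or there is a weighted graph in which every label sees well-spread directions. In the second case we extract a subgraph whose random walk spreads out in a number of steps that depends only on $\alpha$. We call it a *core*.

**Cores are nearly rigid.** Up to a space of dimension about $dk^{O(\alpha)}$, every deformation of a core consists of small displacements of individual points. This bounds the variance of a stochastic gradient, however the noise is correlated. Gradient descent then learns the directions of the core on average.

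**Certifying one direction.** An average guarantee does not say which pairs are accurate. We therefore refit every point against its neighbors for a few rounds, which averages the errors along the random walk. A random projection then identifies, *without looking at the sample*, a pair whose error has halved. We remove this pair and repeat on the same sample.

### 1.3 Related Work

**Label ranking and abstention.** The closest work is [FKKT22]. We use its model, its pairwise learner as a starting point, and its convex program for obtaining a proper hypothesis. Learning with abstention goes back to [RS88]. Abstention in ranking is studied in [CH11, MMZ23], through thresholded probabilistic predictions and surrogate losses respectively. Recent robust learners for multiclass linear classifiers [DIM26, DKM26] observe and predict only the top label.

**Halfspaces with Massart noise.** Our gradient is the band gradient of [ZSA20, DKTZ20, ZL21]. The idea of analyzing it through a regret inequality comes from [ZSA20, ZL21].

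**Rigidity and expansion.** Recovering points from pairwise directions is the subject of parallel rigidity and location recovery [OS15, HLV18], where the directions are observed directly. Our trace argument is related to the rank bounds for block design matrices in [DGOS18]. The construction of cores combines a discrete form of Frostman's lemma, Tomon's $\alpha$-maximal graphs [Tom24], level sets of random walks as in [ABS10], and outlier removal in the spirit of [BFKV98].

## 2 Notation and Preliminaries

We write $|\cdot|$ for the Euclidean norm and $c,C$ for positive absolute constants. For a pair $e=ij$, let $W_e=W_i-W_j$ and $u^\star_e=W^\star_e/|W^\star_e|$. Let $y_e=1$ if $\pi$ puts $i$ before $j$, and $y_e=-1$ otherwise. Reversing a pair negates $y_e$ and every vector attached to it. With $\gamma=1-2\eta$, we have
$$\mathbf E[y_e\mid x]\cdot\mathrm{sgn}(u_e^\star\cdot x)\in[\gamma,1].$$
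Let $s(u,v)$ be the sine of the angle between $u$ and $v$. For unit vectors it equals $\|uu^\top-vv^\top\|_{\mathrm{op}}$, so it satisfies the triangle inequality.

**Parameters.** We set
$$\Lambda=C_0L,\quad t=2\Big\lceil\tfrac2\alpha\ln\tfrac e\alpha\Big\rceil,\quad Q=k^\alpha\Lambda^t,\quad\kappa=Q^{-c_1},\quad\phi=\kappa\epsilon,\quad\theta_0=\kappa^2\phi .$$
We write $X\lesssim Y$ for $X\le\Lambda^{O(1)}Y$. Except in the final sample counts, the $O(1)$ exponents do not depend on $c_1$ or $C_0$. We choose $c_1$ to be a large constant, and then $C_0$ to be much larger.

We will prove the sample bound $dQ^{O(1)}/\epsilon$. Dividing $\alpha$ by a constant then gives Theorem 1. We may assume $\alpha\ge1/\ln(2k)$, since smaller values give no better bound. Then $\ln Q\le\Lambda^2$. Consequently $\kappa,\phi,\delta,1/k$ and all accuracies $\theta$ below are at least $e^{-\Lambda^3/100}$.

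Linear algebra is done in exact arithmetic. Convex projections are computed to exponentially small error, which our bounds absorb.

**Fact 1** ([LV07]). *If $x$ is isotropic log-concave, then $\Pr[|u\cdot x|>\zeta|u|]\le e^{1-\zeta}$. Its one- and two-dimensional marginals have density at most $C$ everywhere, and at least $c$ on the centered ball of radius $c$.*

We use three direct consequences. Let $|m|,|m'|\in[1,3]$, $0<b\le c$, and $B_m=\{x:|m\cdot x|\le b\}$. Then
$$\Pr[B_m]\le Cb,\qquad\Pr[B_m\cap B_{m'}]\le Cb^2/s(m,m'),\tag{1}$$
$$\mathbf E[\mathbf 1_{B_m}|u\cdot x|]\ge cb|u|\quad\text{for }u\perp m,\tag{2}$$
$$\mathbf E[\mathbf 1_{\mathcal E}|u\cdot x|^q]\lesssim p|u|^q\quad\text{if }\Pr[\mathcal E]\le p,\ \ p\ge e^{-\Lambda^3/2},\ \ q\in\{1,2\}.\tag{3}$$

**Fact 2** ([ZSA20]). *For a fixed pair $e$, one can find in polynomial time a unit vector within $\theta$ of $u_e^\star$, with probability $1-\delta'$, from $\frac d\theta\,\mathrm{poly}(\frac1\gamma,\log\frac d{\theta\delta'})$ samples.*

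**Fact 3** (Median of Means [Min15]). *If a random vector $X$ in a Euclidean space has $\mathbf E\|X-\mathbf EX\|^2\le V$, then $\mathbf EX$ can be estimated in polynomial time to error $\kappa$, with probability $1-\delta'$, from $O((1+V/\kappa^2)\log(1/\delta'))$ samples.*

**Fact 4** (Random Projection; see [Ver18]). *Let $\Gamma\in\mathbb R^{d'\times d}$ have independent $\mathcal N(0,1/d')$ entries, and fix a subspace of dimension at most $3$. With probability $1-Ce^{-cd'}$, every $z$ in it satisfies $|z|/2\le|\Gamma z|\le2|z|$.*

## 3 The Proof of Theorem 1: Properly Learning LSFs with Abstention

The algorithm keeps a unit vector $v_e\approx u_e^\star$ for each pair. We state four lemmas, derive the theorem from them, and then prove them. The first turns pairwise estimates into a matrix.

**Lemma 1** (Proper Hypothesis). *Given unit vectors $v_e$ and numbers $\theta_e\le1/100$ with $|v_e-u_e^\star|\le\theta_e$ for all pairs, one can compute $W$ with $\big|W_e/|W_e|-v_e\big|\le3\theta_e$ for all pairs, in time $\mathrm{poly}(d,k,\max_e\log(1/\theta_e))$.*

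A **cap at label $i$ of radius $\rho$** is a set of pairs containing $i$ that satisfy $s(v_e,u)\le\rho$ for a common unit vector $u$. The second lemma reduces the problem to pairs of comparable and almost known length.

**Lemma 2** (Length Scales). *Suppose that $v_e=W^0_e/|W^0_e|$ is within $\theta_0$ of $u_e^\star$ for all pairs. One can efficiently partition the pairs into caps of radius $2\phi$ and sets $E_r$, $r\in2^{\mathbb Z}$, such that:*

1. *Each label has $\lesssim1$ caps and appears in $\lesssim1$ of the sets $E_r$.*
2. *For $e\in E_r$, the number $\ell_e=|W^0_e|/r$ lies in $[1,2)$.*
3. *If two pairs of $E_r$ share a label, their stretches $|W^\star_e|/|W^0_e|$ agree up to a factor $1\pm O(\kappa^2)$.*

Let $w$ be a probability distribution on pairs. For each label $i$ that it touches, let $p_i=\frac12\sum_{e\ni i}w_e$, and let $\mu_i$ be $w$ conditioned on $e\ni i$. The random walk $T(i,j)=\mu_i(ij)$ is reversible with stationary distribution $p$, and $w=\sum_ip_i\mu_i$.

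**Definition 2** (Core). *The distribution $w$ is a $\theta$-core if the following hold for all of its labels $i,j$.*

- ***Spread:*** *$\mu_i\{e:s(v_e,u)\le\rho\}\le64k^\alpha\rho/\phi$ for all unit vectors $u$ and all $\rho\ge\theta$.*
- ***Balance:*** *$0<\mathbf E_{e'\sim\mu_i}[s(v_e,v_{e'})^2]\le\Lambda^4\,\mathbf E_{e',e''\sim\mu_i}[s(v_{e'},v_{e''})^2]$ for all $e$ in the support of $\mu_i$.*
- ***Mixing:*** *$T^t(i,j)\le Qp_j$.*

**Definition 3** (Cover). *A $\theta$-cover of a set $F$ of pairs is a family of caps $\mathcal C\subseteq F$, with radii $\rho_{\mathcal C}\ge\theta$ and weights $\omega_{\mathcal C}\ge0$, such that*
$$\sum_{\mathcal C\ni e}\omega_{\mathcal C}\ge1\ \text{ for all }e\in F,\qquad\sum_{\mathcal C\text{ at }i}\omega_{\mathcal C}\rho_{\mathcal C}\le\phi\ \text{ for all }i.$$

**Lemma 3** (Cover or Core). *Given $\theta\le\theta_0$ and a set $F$ of pairs with unit vectors $v_e$, one can efficiently find either a $\theta$-cover of $F$ or a $\theta$-core supported on $F$. If $\theta\le\phi/k$, the output is a cover.*

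**Lemma 4** (Refinement). *Let $w$ be a $\theta$-core supported on some $E_r$, with $\theta\le\theta_0$ and $|v_e-u_e^\star|\le\theta$ on its support. There is an efficient procedure that selects a pair $e^\circ$ of the core using only the core and its own random bits. From $N_1=dQ^{O(1)}/\epsilon$ samples it computes a unit vector within $\theta/2$ of $u^\star_{e^\circ}$, with failure probability at most $e^{-\Lambda^3/2}$.*

**Algorithm 1** (`ReliableLSF`).

1. Learn every pair to accuracy $\theta_0/4$ by Fact 2, on a common sample. Apply Lemma 1 to get $W^0$, and set $v_e=W_e^0/|W_e^0|$.
2. Apply Lemma 2. *Close* the pairs in its caps with $\theta_e=\theta_0$, and give these caps weight $1$. Set $F_r=E_r$.
3. For $\theta=\theta_0,\theta_0/2,\dots$, until all pairs are closed, draw $N_1$ fresh samples and do the following for each nonempty $F_r$.
   - While Lemma 3 returns a core on $F_r$, apply Lemma 4 with these samples, update $v_{e^\circ}$, and remove $e^\circ$ from $F_r$.
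   - When it returns a cover, close the pairs left in $F_r$ with $\theta_e=\theta$. The removed pairs form $F_r$ for the next stage.
4. Let the *owner* of a pair be an endpoint whose caps supply at least half of its covering weight. Output the matrix $W$ given by Lemma 1 for $(v_e,\theta_e)$, together with
$$A(x)=\{i:\ i\text{ owns a pair }e\text{ with }|v_e\cdot x|\le3\Lambda^3\theta_e\}.$$

*Proof of Theorem 1.* By the last sentence of Lemma 3, there are $O(\log k)$ stages. Each calls Lemma 4 at most $k^2$ times. This gives the sample and time bounds.

The choice of $e^\circ$ does not use the sample. Hence the sequence of cores in a stage is independent of that stage's sample, and Lemma 4 applies to every call. By a union bound, with probability $1-\delta$ all pairs satisfy $|v_e-u_e^\star|\le\theta_e$ when they are closed. Assume this from now on.

**Proof of Item 1.** Call a pair *uncertain* at $x$ if $|v_e\cdot x|\le3\Lambda^3\theta_e$. Consider a cap with center $u$ and radius $\rho$. Each of its pairs has $\theta_e\le\rho$, and $u=(u\cdot v_e)v_e+u'_e$ with $|u'_e|\le\rho$. If one of its pairs is uncertain, then either $|u\cdot x|\le4\Lambda^3\rho$ or $|u'_e\cdot x|>\Lambda^3\rho$ for some $e$ in the cap. By Fact 1, this has probability at most $C\Lambda^3\rho+ke^{1-\Lambda^3}\lesssim\rho$.

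If $i\in A(x)$, then caps at $i$ of total weight at least $1/2$ contain an uncertain pair. Label $i$ has $\lesssim1$ caps from Step 2 and takes part in $\lesssim1$ covers. Therefore
$$\Pr[i\in A(x)]\lesssim\sum_{\mathcal C\text{ at }i}\omega_{\mathcal C}\rho_{\mathcal C}\lesssim\phi=\kappa\epsilon,$$
and this probability is at most $\epsilon$ when $c_1$ is large.

**Proof of Item 2.** Except with probability $k^2e^{1-\Lambda^3}\le\delta$, both $u_e^\star\cdot x$ and $W_e\cdot x/|W_e|$ are within $3\Lambda^3\theta_e$ of $v_e\cdot x$ for all pairs. The two rankings then agree on every pair that is not uncertain. Every uncertain pair has its owner in $A(x)$. □

### 3.1 The proof of Lemma 1

We use the convex program of [FKKT22], with a separate tolerance for each pair:
$$v_e\cdot W_e\ge1,\qquad|W_e-(v_e\cdot W_e)v_e|\le3\theta_e\,v_e\cdot W_e\qquad\text{for all }e.$$
Any solution has the required property. For the ellipsoid method, it suffices to exhibit a ball of solutions whose center has polynomial bit size.

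Choose rationals $\theta_e'\in[\frac{\theta_e}{20d},\frac{\theta_e}{10d}]$ and rational vectors $u_e'$ with $\|u_e'-u_e^\star\|_\infty\le\theta'_e$, all of polynomial size. Consider the linear system
$$\|W_e-\lambda_eu'_e\|_\infty\le\lambda_e\theta_e',\qquad\lambda_e\ge2.$$
A large multiple of $W^\star$ satisfies it, so it has a solution of polynomial size [Sch98]. This solution has $|W_e-\lambda_ev_e|\le1.2\lambda_e\theta_e$. Every matrix within Frobenius distance $\min_e\theta_e/10$ of it has $|W_e-\lambda_ev_e|\le1.3\lambda_e\theta_e$, and hence solves the convex program. □

### 3.2 The proof of Lemma 2

A pair has *scale* $r\in2^{\mathbb Z}$ if $r\le|W^0_e|<2r$. Let $n_i(\zeta)$ count the rows of $W^0$ within distance $\zeta$ of $W_i^0$. Call $i$ *active* at scale $r$ if $n_i(5r)\ge2n_i(\theta_0r)$. Since $n_i$ is monotone with values in $[1,k]$, each label is active at $O(\log k\cdot\log(1/\theta_0))\lesssim1$ scales.

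Fix $r$. Two inactive labels at distance at most $4r$ must be within distance $2\theta_0r$. Otherwise their balls of radius $\theta_0r$ are disjoint and lie in both balls of radius $5r$, so the label with the smaller count is active. It follows that each pair of scale $r$ has an active endpoint. It also follows that the scale-$r$ pairs joining an active label to inactive labels form a cap of radius $2\theta_0\le2\phi$. We output these caps.

Call an active label $i$ *thin* if some scale-$r$ pair $e\ni i$ satisfies $s(v_e,v_{e'})\le2\phi$ for all scale-$r$ pairs $e'\ni i$. For each thin label, we output its remaining scale-$r$ pairs as a cap. The pairs still left form $E_r$. Their endpoints are active and not thin. This proves Items 1 and 2.

For Item 3, first let $ij$ and $il$ have scale $r$ and $s(v_{ij},v_{il})\ge\phi$. By the law of sines, the angles at $j$ and $l$ of the triangle $W^0_iW^0_jW^0_l$ have sine at least $\phi/4$. The corresponding angles for $W^\star$ differ from them by $O(\theta_0)$. The ratio of the sides $ij$ and $il$ is the ratio of these two sines. Hence the two stretches agree up to a factor $1\pm O(\theta_0/\phi)=1\pm O(\kappa^2)$.

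Now let $ij,il\in E_r$ have $s(v_{ij},v_{il})<\phi$. Since $i$ is not thin, some scale-$r$ pair at $i$ is more than $2\phi$ from $v_{ij}$, and so more than $\phi$ from $v_{il}$. We compare both stretches with the stretch of that pair. □

## 4 Finding a Core: The Proof of Lemma 3

For each $e\in F$ and $i\in e$, take the largest caps at $i$ centered at $v_e$ with radii $\theta,2\theta,4\theta,\dots$, up to the first radius that is at least $1$. Solve the linear program that minimizes $\max_i\sum_{\mathcal C\text{ at }i}\omega_{\mathcal C}\rho_{\mathcal C}$ subject to covering $F$. If the value is at most $\phi$, we have a cover. The value is always at most $k\theta$, which proves the last sentence of the lemma.

Otherwise, the dual program gives $w_e,a_i\ge0$ with $\sum_ew_e>\phi$, $\sum_ia_i=1$, and $w(\mathcal C)\le\rho_{\mathcal C}a_i$ for each listed cap at $i$. Add $1/k$ to every $a_i$. Any cap of radius $\rho\ge\theta$ lies in a listed cap of radius at most $4\rho$. Thus
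$$w\{e\ni i:s(v_e,u)\le\rho\}\le4\rho a_i\qquad\text{for all }u\text{ and all }\rho\ge\theta.\tag{4}$$

For a set $S$ of labels, let $w(S)$ be the weight of the pairs inside $S$, and define its *density* as $w(S)/a(S)^{1+\alpha}$. We start from $S=[k]$, whose density is at least $\phi/4$. We will either produce a core or replace $S$ by a proper subset of larger density, which can happen at most $k$ times. Since $a(S)\ge1/k$,
$$\beta:=w(S)/a(S)\ge\phi k^{-\alpha}/4\ge32\theta .$$

**Pruning.** Start with the pairs of positive weight inside $S$. Let $D_i$ be the current weighted degree of $i$, and $D_i^0$ its initial value. Apply the following rules for as long as possible, giving priority to the first.

1. Delete a label with $D_i<\beta a_i/4$, together with its pairs.
2. Delete a pair that violates the upper bound in Balance at one of its endpoints, and charge it to that endpoint.

**Claim 1.** *Pruning deletes weight at most $w(S)/2$. After normalization, the remaining weights satisfy Spread and Balance, and $p_i\ge a_i/(8a(S))\ge1/(16k)$.*

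*Proof.* The first rule deletes weight at most $w(S)/4$. For the second rule, consider the non-increasing potential
$$\Phi_i=\sum_{e,e'\ni i}w_ew_{e'}\,s(v_e,v_{e'})^2.$$
By (4), $\Phi_i\le16a_i^2$. When the first rule does not apply, (4) shows that a cap of radius $\beta/32$ holds at most half of $D_i$. Hence, at such times,
$$\Phi_i\ge D_i^2\beta^2/2^{11}\ge a_i^2\beta^4/2^{15}.$$
The same observation gives the strict positivity in Balance.

A deletion charged to $i$ multiplies $\Phi_i$ by at most $1-2\Lambda^4w_e/D_i^0$. In particular, each number $2\Lambda^4w_e/D_i^0$ is at most $1$. Treating the last deletion separately, these numbers sum to at most $1+\ln(2^{19}/\beta^4)\le\Lambda^3$. So the weight charged to $i$ is at most $D_i^0/(2\Lambda)$, and the second rule deletes at most $w(S)/\Lambda$ in total.

The surviving labels have $D_i\ge\beta a_i/4$. With (4), this gives $\mu_i\{e:s(v_e,u)\le\rho\}\le16\rho/\beta$, which implies Spread. It also gives the bound on $p_i$, because the remaining weight is at most $\beta a(S)$. □

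**Mixing.** Let $\bar w$ be the normalized remaining weights. Norms of functions on labels are taken in $L^2(p)$. For each surviving label $i$, set $f^i_\tau(j)=T^\tau(i,j)/p_j$, so that $f^i_{\tau+1}=Tf^i_\tau$. Examine all superlevel sets of the functions $f^i_\tau+f^i_{\tau+1}$ with $\tau<t/2$. If one has larger density than $S$, restart with it, using the original weights. Otherwise, by Claim 1, each such set $S'$ satisfies
$$\bar w(S')\le2\big(a(S')/a(S)\big)^{1+\alpha}\le128\,p(S')^{1+\alpha}.\tag{5}$$

**Claim 2.** *If (5) holds for all these sets, then $\bar w$ satisfies Mixing.*

*Proof.* Let $f=f^i_\tau$ and $\psi=f+Tf$. Then $\mathbf E_p\psi=2$ and $\|\psi\|\le2\|f\|$. For a random pair $jl\sim\bar w$, we use (5), Markov's inequality and Hölder's inequality to get
$$\mathbf E[\min(\psi_j,\psi_l)^2]\le128\int_0^\infty2\zeta\;p(\psi\ge\zeta)\,(2/\zeta)^\alpha\,d\zeta\le C\,\mathbf E_p[\psi^{2-\alpha}]\le C'\|\psi\|^{2(1-\alpha)}.$$
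Also $\mathbf E[\max(\psi_j,\psi_l)^2]\le2\|\psi\|^2$. By Cauchy–Schwarz,
$$\|Tf\|^2=\sum_{j,l}p_jT(j,l)\,(Tf)_j\,f_l\le\mathbf E[\psi_j\psi_l]\le C\big(\|f\|^2\big)^{1-\alpha/2}.$$
We iterate from $\|f_0^i\|^2=1/p_i\le16k$. Since $(1-\alpha/2)^{t/2}\le\alpha$ and $t\ge4/\alpha$, we obtain $\|f^i_{t/2}\|^2\le C^{2/\alpha}(16k)^\alpha\le Q$. Finally,
$$T^t(i,j)/p_j=\langle f^i_{t/2},f^j_{t/2}\rangle\le Q.\qquad\square$$

Hence $\bar w$ is a $\theta$-core, and Lemma 3 follows. □

## 5 Learning a Direction from a Core

This section proves Lemma 4. Fix the core $w$, and let $P_e$ be the orthogonal projection onto $v_e^\perp$. A **field** $h$ assigns a vector $h_e\in v_e^\perp$ to each pair of the core. For $\nu=w$ or $\nu=\mu_i$, we use the inner product $\langle h,h'\rangle_\nu=\mathbf E_{e\sim\nu}[h_e\cdot h'_e]$ and the norms $\|h\|_{q,\nu}=(\mathbf E_{e\sim\nu}|h_e|^q)^{1/q}$. Under $\mu_i$, pairs are written with $i$ first.

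For an assignment $Z$ of points to labels, let $(BZ)_{ij}=P_{ij}(Z_i-Z_j)$. Define
$$\mathcal L=\mathrm{range}(B),\qquad\mathcal L_i=\{(P_ez)_{e\ni i}:z\in\mathbb R^d\},\qquad\|z\|_i^2=\mathbf E_{e\sim\mu_i}|P_ez|^2 .$$
Let $\Pi_i$ be the orthogonal projection onto $\mathcal L_i$ with respect to $\mu_i$.

### 5.1 Cores are nearly rigid

We state the next lemma in arbitrary dimension and with a weaker constant, since we will also apply it after a random projection.

**Lemma 5** (Rigidity). *Suppose that unit vectors $v_e\in\mathbb R^n$ satisfy Balance with $256\Lambda^4$ in place of $\Lambda^4$, and that Mixing holds.*

1. *Each $\|\cdot\|_i$ is a norm. Moreover, $|P_ez|\le\Lambda^3\|z\|_i$ for $e\ni i$, and $\|z\|_i\le\Lambda^3\,\mathbf E_{e\sim\mu_i}|P_ez|$.*
2. *There is an efficiently computable orthogonal decomposition $\mathcal L=\mathcal L_{\mathrm{glob}}\oplus\mathcal L_{\mathrm{loc}}$ with $\dim\mathcal L_{\mathrm{glob}}\le nQ^8$. Every $h\in\mathcal L_{\mathrm{loc}}$ equals $BZ$ for some $Z$ with $\sum_ip_i\|Z_i\|_i^2\le\|h\|_{2,w}^2$.*
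3. *For every field $f$, its projection onto $\mathcal L_{\mathrm{loc}}$ satisfies $\|\Pi_{\mathrm{loc}}f\|_{2,w}^2\le4\sum_ip_i\|\Pi_if\|^2_{2,\mu_i}$.*

**Proof of Item 1.** The triangle inequality for $s$ gives
$$|z|\,s(v_{e'},v_{e''})\le|P_{e'}z|+|P_{e''}z|,\qquad|P_ez|\le|P_{e'}z|+|z|\,s(v_e,v_{e'}).$$
The first inequality yields $|z|^2\,\mathbf E[s(v_{e'},v_{e''})^2]\le4\|z\|_i^2$, so $\|\cdot\|_i$ is a norm. Square the second, average over $e'$, and apply Balance. This gives
$$|P_ez|^2\le(2+2048\Lambda^4)\|z\|_i^2\le\Lambda^6\|z\|_i^2.$$
The last bound follows from $\|z\|_i^2\le\max_e|P_ez|\cdot\mathbf E|P_ez|$.

**Proof of Item 2.** Give the assignments $Z$ the Euclidean norm $\|Z\|^2=\sum_ip_i\|Z_i\|_i^2$. Define a self-adjoint operator $M$ by
$$\langle Z,MZ'\rangle=\sum_{i,j}p_iT(i,j)\;P_{ij}Z_i\cdot P_{ij}Z'_j .$$
Since $p_iT(i,j)=w_{ij}/2$, expanding the product gives
$$\langle BZ,BZ'\rangle_w=2\langle Z,(I-M)Z'\rangle.\tag{6}$$
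By Item 1, the block $M_{ij}$ has norm at most $\Lambda^6T(i,j)$ as a map from $\|\cdot\|_j$ to $\|\cdot\|_i$. Summing over closed walks and using Mixing,
$$\mathrm{tr}(M^t)\le n\Lambda^{6t}\,\mathrm{tr}(T^t)\le n\Lambda^{6t}Q\le nQ^7.$$
Since $t$ is even, at most $2^tnQ^7\le nQ^8$ eigenvalues of $M$ exceed $1/2$. Let $\mathcal L_{\mathrm{glob}}$ be the image under $B$ of their eigenspaces, and let $\mathcal L_{\mathrm{loc}}$ be the image of the other eigenspaces. By (6), the two images are orthogonal, and $\|BZ\|_{2,w}^2\ge\|Z\|^2$ on the span of the other eigenspaces.

**Proof of Item 3.** For $h=BZ\in\mathcal L_{\mathrm{loc}}$ as in Item 2,
$$\langle f,h\rangle_w=2\sum_ip_i\langle f,(P_eZ_i)_e\rangle_{\mu_i}\le2\Big(\sum_ip_i\|\Pi_if\|_{2,\mu_i}^2\Big)^{1/2}\|h\|_{2,w}.\qquad\square$$

### 5.2 Gradient descent on a core

We first express the unknown corrections to the vectors $v_e$ as a field in $\mathcal L$.

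**Claim 3** (Linearization). *There is $Z^\star$ such that $h^\star=BZ^\star$ satisfies $|h_e^\star|\le3\theta$, and $\ell_ev_e+h_e^\star$ is within $9\kappa\theta$ of a positive multiple $m_e^\star$ of $W_e^\star$ with $|m_e^\star|\ge1$.*

*Proof.* By Mixing, every ball of radius $t$ in the graph of the core has $p$-mass at least $1/Q$. So each connected component has diameter at most $(2t+1)Q$. By Lemma 2, the stretches within a component agree up to a factor $(1\pm O(\kappa^2))^{O(tQ)}=1\pm\kappa$.

On each component, we may therefore take $Z^\star$ to be a positive multiple of $W^\star$ with $|Z_e^\star|=(1\pm\kappa)\ell_e$. Then $|h_e^\star|\le3\theta$ and $v_e\cdot Z_e^\star=(1\pm2\kappa)\ell_e$. Set
$$m_e^\star=\frac{\ell_eZ_e^\star}{v_e\cdot Z_e^\star}=\ell_ev_e+(1\pm3\kappa)h_e^\star.\qquad\square$$

Let $b=\kappa\theta$. Given a field $h$, put $m_e=\ell_ev_e+h_e$. An example $(x,\pi)$ defines the field
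$$G_e=\begin{cases}b^{-1}\,y_e\,\mathbf 1\{|m_e\cdot x|\le b\}\,P_ex&\text{if }|h_e|\le6\theta,\\-h_e/|h_e|&\text{otherwise.}\end{cases}$$
Let $g=g(h)=\mathbf E[G]$. Below, $(\nu,\mathcal V)$ stands for either $(w,\mathcal L)$ or $(\mu_i,\mathcal L_i)$, and $\Pi$ is the orthogonal projection onto $\mathcal V$.

**Lemma 6** (Signal and Variance). *For every field $h$:*

1. *$|g_e|\lesssim1$ and $g_e\cdot(h_e^\star-h_e)\ge c\gamma|h_e^\star-h_e|-\Lambda^{O(1)}\kappa\theta$ for every pair.*
2. *$\mathbf E\|\Pi(G-g)\|_{2,\nu}^2\le dQ^{O(1)}/(\kappa\phi)$.*

**Proof of Item 1.** If $|h_e|>6\theta$, then $|g_e|=1$ and
$$g_e\cdot(h^\star_e-h_e)\ge|h_e|-3\theta\ge|h_e^\star-h_e|/3.$$
Otherwise, $|g_e|\lesssim1$ by (1) and (3). Write $h_e^\star-h_e=u+\zeta m_e$ with $u\perp m_e$. Since $h_e^\star-h_e\perp v_e$, we have $|\zeta|\le1$ and $|u|\ge|h_e^\star-h_e|/2$. Also $m_e^\star=m_e+(h_e^\star-h_e)+u'$ with $|u'|\le9\kappa\theta$. On the band $|m_e\cdot x|\le b$, the noise condition gives
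$$\mathbf E[y_e\mid x]\;(h_e^\star-h_e)\cdot x\ \ge\ \gamma|m_e^\star\cdot x|-b-|u'\cdot x|\ \ge\ \gamma|u\cdot x|-3b-2|u'\cdot x| .$$
Integrate over the band using (1)–(3), and divide by $b$.

**Proof of Item 2.** Only pairs with $|h_e|\le6\theta$ are random, and they satisfy $s(m_e,v_e)\le6\theta$. By (1), the bands of two such pairs intersect in a set of probability at most $Cb\min(1,\theta/s(v_e,v_{e'}))$. Spread holds for each $\mu_i$, and hence for their mixture $w$. Summing over dyadic radii gives, for every $e$,
$$\mathbf E_{e'\sim\nu}\big[\min(1,\theta/s(v_e,v_{e'}))\big]\lesssim k^\alpha\theta/\phi .$$
Let $f$ be any field. We use $2|f_e\cdot x||f_{e'}\cdot x|\le(f_e\cdot x)^2+(f_{e'}\cdot x)^2$ and (3). Summing over the random pairs,
$$\mathrm{Var}\,\langle G,f\rangle_\nu\le\frac1{b^2}\sum_{e,e'}\nu_e\nu_{e'}\,\mathbf E\big[\mathbf 1_{B_{m_e}\cap B_{m_{e'}}}(f_e\cdot x)^2\big]\lesssim\frac{k^\alpha}{\kappa\phi}\|f\|_{2,\nu}^2 .$$
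This step uses only $|y_e|\le1$, so correlations in the noise do not matter.

It follows that the projection of $G-g$ onto any $n$-dimensional space has second moment $\lesssim nk^\alpha/(\kappa\phi)$. This handles $\mathcal L_i$, which has dimension $d$, and $\mathcal L_{\mathrm{glob}}$, which has dimension at most $dQ^8$. Item 3 of Lemma 5 reduces $\mathcal L_{\mathrm{loc}}$ to the spaces $\mathcal L_i$. □

**Lemma 7** (Descent). *Let $\mathcal K$ be a closed convex subset of a translate of $\mathcal V$, with $\|\cdot\|_{2,\nu}$-diameter $\lesssim\theta$ and an efficient projection. From $dQ^{O(1)}/(\kappa^5\phi)$ samples one can efficiently find, with failure probability at most $e^{-\Lambda^3}$, a field $\widehat h\in\mathcal K$ such that*
$$\|\widehat h-h^\star\|_{1,\nu}\lesssim\min_{h\in\mathcal K}\|h-h^\star\|_{1,\nu}+\kappa\theta .$$

*Proof.* Start anywhere in $\mathcal K$ and run $\lceil\kappa^{-2}\rceil$ steps of
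$$h^{\tau+1}=\mathrm{proj}_{\mathcal K}(h^\tau+\kappa\theta\,\widehat g^{\,\tau}).$$
Here $\widehat g^{\,\tau}$ estimates $\Pi g(h^\tau)$ to error $\kappa$ from fresh samples. Fact 3 and Lemma 6 give the sample bound.

For every $h\in\mathcal K$,
$$\|h^{\tau+1}-h\|_{2,\nu}^2\le\|h^\tau-h\|_{2,\nu}^2-2\kappa\theta\langle\widehat g^{\,\tau},h-h^\tau\rangle_\nu+\kappa^2\theta^2\|\widehat g^{\,\tau}\|_{2,\nu}^2 .$$
We telescope, using $\|\widehat g^{\,\tau}\|_{2,\nu}\lesssim1$ and $h-h^\tau\in\mathcal V$. This shows that the average of $\langle g(h^\tau),h-h^\tau\rangle_\nu$ over $\tau$ is $\lesssim\kappa\theta$. Since $|g_e|\lesssim1$, replacing $h$ by $h^\star$ changes this average by $\lesssim\|h-h^\star\|_{1,\nu}$.

By Item 1 of Lemma 6 and $1/\gamma\le\Lambda$, the average of $\|h^\tau-h^\star\|_{1,\nu}$ is $\lesssim\|h-h^\star\|_{1,\nu}+\kappa\theta$. We output the average iterate. □

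### 5.3 The proof of Lemma 4

The procedure has one global round and $t$ local rounds. Each round uses its own part of the sample, shared by all labels. The total is $N_1=dQ^{O(1)}/\epsilon$ samples.

**The global round.** Apply Lemma 7 to $\mathcal K=\{h\in\mathcal L:|h_e|\le3\theta\text{ for all }e\}$, which contains $h^\star$. Write the output as $BZ^0$. Its error is at most $6\theta$ on every pair and $\lesssim\kappa\theta$ on average. With $\Delta^0=Z^0-Z^\star$ and $\theta'=\sqrt\kappa\,\theta$, we get
$$\|B\Delta^0\|_{2,w}\lesssim\theta'.\tag{7}$$

**The local rounds.** In round $\tau=1,\dots,t$, we compute each point $Z_i^\tau$ while its neighbors are held at $Z^{\tau-1}$. Let $\Delta^\tau=Z^\tau-Z^\star$, and define
$$R_i^\tau(z)=\sum_jT(i,j)\,|P_{ij}(z-\Delta_j^{\tau-1})|.$$
This is the average distance from $z$ to the lines $\Delta_j^{\tau-1}+\mathbb Rv_{ij}$.

**Claim 4.** *One call of Lemma 7 yields $Z_i^\tau$ with $R_i^\tau(\Delta_i^\tau)\lesssim\min_zR_i^\tau(z)+\kappa\theta$.*

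*Proof.* The fields $h(z)=(P_{ij}(z-Z_j^{\tau-1}))_j$ form a known translate of $\mathcal L_i$, and
$$\|h(z)-h^\star\|_{1,\mu_i}=R_i^\tau(z-Z_i^\star).$$
Let $h^{\min}$ be the element of this translate with the least $\|\cdot\|_{2,\mu_i}$-norm. Let $\mathcal K$ be the ball of radius $4\Lambda^3\theta$ around it within the translate.

Let $h$ be an element of the translate that minimizes $D=\|h-h^\star\|_{1,\mu_i}$. Then $h-h^{\min}=\Pi_ih$. By Item 1 of Lemma 5,
$$\|\Pi_ih\|_{2,\mu_i}^2=\langle h,\Pi_ih\rangle_{\mu_i}\le(D+3\theta)\,\Lambda^3\|\Pi_ih\|_{2,\mu_i}.$$
If $D\le\theta$, then $h\in\mathcal K$. Otherwise $\|h^{\min}-h^\star\|_{1,\mu_i}\le5\Lambda^3D$. In both cases $\mathcal K$ contains a field with error $\lesssim D$, so Lemma 7 gives the claim. □

**A random projection.** The bound on $\dim\mathcal L_{\mathrm{glob}}$ contains a factor $d$. We cannot afford this factor when bounding the error of a single pair, so we first reduce the dimension.

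Draw $\Gamma$ as in Fact 4 with $d'=\lceil\Lambda^4\rceil$. The points $\Delta_i^\tau$ are independent of $\Gamma$. We may therefore assume that Fact 4 holds for every subspace spanned by two vectors $v_e,v_{e'}$ and one difference $\Delta_i^\tau-\Delta_j^{\tau'}$. Together with all calls of Lemma 7, this fails with probability at most $e^{-\Lambda^3/2}$.

A tilde marks objects defined from the directions $\Gamma v_e/|\Gamma v_e|$ and the points $\widetilde\Delta_i^\tau=\Gamma\Delta_i^\tau$. From now on, $\|\cdot\|_i$ refers to these directions. Within the subspaces above, distances from points to lines change by a factor of at most $2$, and sines change by a factor of at most $4$. So Lemma 5 applies in $\mathbb R^{d'}$, and (7) gives $\|\widetilde B\widetilde\Delta^0\|_{2,w}\lesssim\theta'$.

**Claim 5.** *For every $z'\in\mathbb R^{d'}$, we have $\widetilde R_i^\tau(\widetilde\Delta_i^\tau)\lesssim\widetilde R_i^\tau(z')+\kappa\theta$.*

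*Proof.* Among the lines defining $R_i^\tau$, take the one whose image is nearest to $z'$. It contains a point $z$ with $|\Gamma z-z'|\le\widetilde R^\tau_i(z')$. The distance from $z$ to any of the lines is at most twice the distance from $\Gamma z$ to the image of that line. Hence $R_i^\tau(z)\le4\widetilde R_i^\tau(z')$. Also $\widetilde R_i^\tau(\widetilde\Delta_i^\tau)\le2R_i^\tau(\Delta_i^\tau)$. Now apply Claim 4. □

**Selecting the pair.** Take an orthonormal basis $q^1,q^2,\dots$ of $\widetilde{\mathcal L}_{\mathrm{glob}}$, and define
$$\lambda_e=\Big(\sum_l|q^l_e|^2\Big)^{1/2},\qquad\bar\lambda_i=\mathbf E_{e\sim\mu_i}[\lambda_e],\qquad\chi=\sum_{\tau=0}^{t-1}T^\tau\bar\lambda .$$
Let $e^\circ$ minimize $\lambda_{ij}+\chi_i+\chi_j$ over the pairs $ij$ of the core. This choice depends only on the core and on $\Gamma$. Since $p$ is stationary, the average of this quantity under $w$ is $(1+2t)\mathbf E_w[\lambda_e]$. Moreover, $\mathbf E_w[\lambda_e^2]=\dim\widetilde{\mathcal L}_{\mathrm{glob}}\le d'Q^8$. So, for $e^\circ=ij$,
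$$\lambda_{ij}+\chi_i+\chi_j\le Q^{O(1)}.\tag{8}$$

**Bounding its error.** By Item 2 of Lemma 5, we can write $\widetilde B\widetilde\Delta^0=q+\widetilde BX$, where $q\in\widetilde{\mathcal L}_{\mathrm{glob}}$ has norm $\lesssim\theta'$ and $\sum_ip_i\|X_i\|_i\lesssim\theta'$. By Cauchy–Schwarz, $|q_e|\lesssim\lambda_e\theta'$.

Put $Y=\widetilde\Delta^0-X$, so that $\widetilde BY=q$, and let $\xi_i^\tau=\|\widetilde\Delta_i^\tau-Y_i\|_i$. Item 1 of Lemma 5 gives
$$\widetilde R_i^\tau(Y_i)\le\sum_jT(i,j)\big(|q_{ij}|+\Lambda^3\xi_j^{\tau-1}\big),\qquad\xi_i^\tau\le\Lambda^3\big(\widetilde R_i^\tau(\widetilde\Delta_i^\tau)+\widetilde R_i^\tau(Y_i)\big).$$
Claim 5 with $z'=Y_i$ now yields, coordinate by coordinate,
$$\xi^\tau\lesssim T\xi^{\tau-1}+\theta'(\bar\lambda+1).$$
We iterate this $t$ times, losing a factor $\Lambda^{O(t)}\le Q^{O(1)}$. By Mixing,
$$(T^t\xi^0)_i\le Q\sum_jp_j\|X_j\|_j\lesssim Q\theta'.$$
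Hence $\xi_i^t\le Q^{O(1)}\theta'(1+\chi_i)$ for every label. For $e^\circ=ij$, using (8), we conclude that
$$|(BZ^t-h^\star)_{ij}|\le2|(\widetilde B\widetilde\Delta^t)_{ij}|\le2|q_{ij}|+2\Lambda^3(\xi_i^t+\xi_j^t)\le Q^{O(1)}\sqrt\kappa\,\theta .$$

The exponent of $Q$ here does not depend on $c_1$, so the right-hand side is at most $\theta/8$ when $c_1$ is large. By Claim 3, the vector $\ell_{e^\circ}v_{e^\circ}+(BZ^t)_{e^\circ}$ is within $\theta/4$ of $m^\star_{e^\circ}$. Its normalization is therefore within $\theta/2$ of $u^\star_{e^\circ}$. This proves Lemma 4 and completes the proof of Theorem 1. □
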